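# Hard Thresholding Pursuit with Randomly Regularized Support Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regularized hard thresholding pursuit (RHTP) adds the gradient of a decomposable regularizer to the support selection step of hard thresholding pursuit (HTP). In this paper, we ask how large a restricted isometry constant RHTP can tolerate if the regularizer may be redrawn at every iteration. The exact threshold turns out to be $\delta_{3K}=\sqrt3-1\approx0.732$. Below it, a ridge regularizer with uniformly random parameters recovers every $K$-sparse vector almost surely. Above it, there are instances on which every sequence of regularizers and step sizes fails, even one chosen with knowledge of the unknown vector. A second random regularizer gives stable linear convergence, and exact recovery in $\mathcal O(K)$ expected iterations, whenever $\delta_{3K}<1/\sqrt2\approx0.707$. The best published bounds are $0.577$ for HTP and $0.618$ for iterative hard thresholding. Redrawing is essential, as no fixed regularizer can pass $2-\sqrt2\approx0.586$.

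**Index Terms**—Compressed sensing, Hard Thresholding Pursuit (HTP), Regularization, Restricted isometry property, Unequal probability sampling.

## I. Introduction

The basic task of compressed sensing is to recover a $K$-sparse vector $x^\star\in\mathbb R^n$ from $m$ linear measurements $y=\Phi x^\star+e$. Since the work of Candès and Tao [1], recovery algorithms have been compared through the restricted isometry constants of $\Phi$ that they tolerate. For $l_1$-minimization, the sharp condition of order $3K$ is $\delta_{3K}<\sqrt{2/3}$ [2].

Greedy algorithms are cheaper, but their guarantees are weaker. Iterative hard thresholding (IHT) [3] is known to succeed when $\delta_{3K}<(\sqrt5-1)/2$ [4], subspace pursuit when $\delta_{3K}<0.4859$ [5], and CoSaMP when $\delta_{4K}<0.5102$ [4]. HTP alternates an *identification* stage, which selects $K$ indices, with a least squares *estimation* stage. It succeeds when $\delta_{3K}<1/\sqrt3$ [6], and then needs only $\mathcal O(K)$ iterations [7]. The recent variants in [8] rescale the gradient coordinatewise, and their conditions do not go beyond that of IHT.

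Mukhopadhyay and Chakraborty [9] introduced RHTP, whose identification stage sees a regularizer $\sum_j\gamma_jg_j(x_j)$ while the estimation stage does not. Their experiments show a higher probability of recovery than HTP with the same step size. However, their sufficient condition for recovery still forces $\delta_{3K}<1/\sqrt3$. This raises the question of whether a regularizer of this kind can enlarge the class of matrices on which recovery is guaranteed, and if so, by how much.

In this paper we answer the question by allowing the weights $\gamma_j$ to be redrawn at each iteration. The results are as follows.

| Regularizer | Range of $\delta_{3K}$ | Result |
|---|---|---|
| Any fixed one | $>2-\sqrt2\approx0.586$ | Can fail (Theorem 4.3) |
| Independent random weights | $<\sqrt{3/7}\approx0.655$ | Stable linear convergence (Theorem 4.4) |
| Coupled random weights | $<1/\sqrt2\approx0.707$ | Stable linear convergence (Theorem 4.4) |
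| Uniformly random ridge | $<\sqrt3-1\approx0.732$ | Almost sure recovery (Theorem 4.1) |
| Any sequence | $>\sqrt3-1$ | Can fail (Theorem 4.2) |

To our knowledge, $1/\sqrt2$ is the largest bound on $\delta_{3K}$ under which a hard thresholding algorithm has been shown to converge linearly. Between $1/\sqrt2$ and $\sqrt3-1$, our bound on the number of iterations is independent of $n$ and $x^\star$ but is not polynomial in $K$. We also find the threshold when $K$ indices are used to recover a generic $s$-sparse vector, $s\le K$. It is given by $s\delta_{2K+s}^2=2K(1-\delta_{2K+s})$.

The gain has a simple source. HTP always discards the active indices with the smallest coefficients, so a bad matrix only has to push a true coefficient slightly below a false one. If active indices are instead retained with probability proportional to their squared coefficients, the same perturbation does only half the worst-case damage. The regularizer acts precisely on the active indices, and these are also the ones whose errors are amplified by the estimation stage.

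The closest earlier use of a changing regularizer is the algorithm of Axiotis and Sviridenko [10]. It applies a ridge penalty in both stages and, when progress stalls, removes it from a coordinate sampled in proportion to its squared coefficient. Its guarantee requires a support several times larger than that of $x^\star$, so it does not cover $s=K$. Our sampling schemes are classical: priority (sequential Poisson) sampling [11], [12], and systematic sampling [13] with capped probabilities, as in [14]. Our counterexamples are rank-one perturbations of a multiple of the identity, a device used for $l_1$-minimization in [15], [2].

## II. Preliminaries

Throughout, $n>K$, and we adopt the following notation.

1. $[n]=\{1,\dots,n\}$, and $S^C$ is the complement of $S\subseteq[n]$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The norm $\|\cdot\|$ is Euclidean, and $a_+=\max\{a,0\}$.
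2. $y=\Phi x^\star+e$ and $\Lambda=\mathrm{supp}(x^\star)$, with $|\Lambda|\le K$. The triple $(\Phi,x^\star,e)$ is fixed. All probabilities refer to the draws made by the algorithm.
3. $L_K(v)$ is the set of indices of the $K$ largest absolute entries of $v$, with ties resolved in favour of smaller indices.
4. For $|S|\le K$, $x(S)$ is the minimizer of $\|y-\Phi z\|$ over $z$ supported in $S$, and
$$c(S)=\Phi^t(y-\Phi x(S)),\qquad d(S)=x(S)+c(S)-x^\star .$$
Since $c(S)$ vanishes on $S$, we have $d_i=x_i-x_i^\star$ for $i\in S$ and $d_j=c_j-x_j^\star$ for $j\notin S$.
5. $M(S)=\|x^\star_{S^C}\|^2$ is the *missed energy*, and $R(S)=\|y-\Phi x(S)\|^2$.

**Definition 2.1** (Restricted isometry constant). For an integer $L\ge1$, $\delta_L$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2$ for all $L$-sparse $z$.

Four lemmas will be needed. The first refines the least squares estimate of [6] by keeping active and inactive coordinates apart.

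**Lemma 2.1.** *Let $|S|\le K$, $W\supseteq S\cup\Lambda$, $\delta_{|W|}\le\delta<1$ and $d=d(S)$. Then*
$$\sqrt{(1-\delta^2)\|d_S\|^2+\|d_{W\setminus S}\|^2}\le\delta\sqrt{M(S)}+\sqrt{1+\delta}\,\|e\|,\tag{1}$$
$$\|x(S)-x^\star\|\le\sqrt{\frac{M(S)}{1-\delta^2}}+\frac{\|e\|}{\sqrt{1-\delta}}.\tag{2}$$

*Proof.* See Appendix A-A. ∎

The next lemma is a form of inequality (4) of Jain *et al.* [16].

**Lemma 2.2.** *Let $|S|,|S'|\le K$, $\delta_{2K}\le\delta<1$, $x=x(S)$ and $c=c(S)$. Then*
$$R(S')\le R(S)-\frac{\|c_{S'\setminus S}\|^2}{1+\delta}+(1+\delta)\|x_{S\setminus S'}\|^2 .$$

*Proof.* See Appendix A-B. ∎

**Lemma 2.3.** *Let $r_1\ge\dots\ge r_{|\Lambda|}$ be the magnitudes of the nonzero entries of $x^\star$, and let $\zeta_j=\sum_{i\ge j}r_i^2$. If $M(S)>0$, then $\zeta_j/2<M(S)\le\zeta_j$ for some $j\le|\Lambda|$.*

*Proof.* See Appendix A-C. ∎

The last lemma describes matrices on which all iterates can be written down.

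**Lemma 2.4.** *Let $u\ne0$, $0<\delta<1$ and $Z=\frac{1+\delta}{2\delta}\|u\|^2$, so that $Z>\|u\|^2$. Let $\Phi$ be the positive square root of $(1+\delta)(\mathrm{Id}-uu^t/Z)$, and let $e=0$. Then $\delta_L\le\delta$ for all $L$. Moreover,*
$$x(S)=p_S,\qquad c(S)=(1+\delta)p_{S^C},$$
*where*
$$p=x^\star-\omega u,\qquad \omega=\omega(S)=\frac{\langle u_{S^C},x^\star\rangle}{Z-\|u_S\|^2}.$$

*Proof.* See Appendix A-D. ∎

## III. Proposed Algorithm

As in [9], a regularizer consists of a function $J(x)=\sum_jg_j(x_j)$ and a matrix $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$, where $\gamma_j>0$, $g_j\in\mathcal C^2$, $g_j'(0)=0$ and $\gamma_jg_j''<1$. Thus each function $\psi_j(x)=x-\gamma_jg_j'(x)$ is strictly increasing and vanishes at $0$. Table I describes RHTP with parameters that may change between iterations.

**TABLE I: RHTP with a redrawn regularizer**

> **Input:** $\Phi$, $y$, $K$, and a set $\Lambda^0$ with $|\Lambda^0|\le K$. Put $x^0=x(\Lambda^0)$. The usual start $x^0=0$ corresponds to $\Lambda^0=\emptyset$.
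>
> **For** $k=0,1,2,\dots$
> 1. Choose a step size $\mu>0$ and a regularizer $(J,\Gamma)$.
> 2. $\Lambda^{k+1}=L_K\big(x^k+\mu\Phi^t(y-\Phi x^k)-\Gamma\nabla J(x^k)\big)$.
> 3. $x^{k+1}=x(\Lambda^{k+1})$.

When discussing one iteration, we write $S=\Lambda^k$, $S'=\Lambda^{k+1}$, and $x,c,d$ for $x(S),c(S),d(S)$. Step 2 selects the $K$ largest *scores*, where the score of $i\in S$ is $|\psi_i(x_i)|$ and the score of $j\notin S$ is $\mu|c_j|$. We denote the squared scores by $\sigma_1,\dots,\sigma_n$.

If $e=0$ and $M(\Lambda^k)=0$, then $x^k=x^\star$ and the positive scores are exactly those on $\Lambda$. All later iterates then equal $x^\star$. We denote the first such $k$ by $N_{\rm it}$, and say that $x^\star$ is *recovered* if $N_{\rm it}<\infty$.

We propose three designs for step 1. Each uses fresh randomness at every iteration and stores nothing besides $\Lambda^k$.

**Design U (uniform ridge).** Take $J(x)=\frac12\|x\|^2$, and draw $\mu,\gamma_1,\dots,\gamma_n$ independently and uniformly from $(0,1)$.

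The other two designs take
$$J(x)=-\tfrac12\|x\|^2,\qquad\gamma_j=U_j^{-1/2}-1,\qquad\mu=\sqrt{2/\beta},$$
where each $U_j$ is uniform on $(0,1)$. Hence
$$\sigma_i=x_i^2/U_i\quad(i\in S),\qquad\beta\sigma_j=2c_j^2\quad(j\notin S).\tag{3}$$

**Design P (priority sampling).** Take $\beta=4/3$ and independent $U_1,\dots,U_n$.

**Design S (systematic sampling).** Take $\beta=1$. If $x+c$ has at most $K$ nonzero entries, put $\lambda=0$ and $\pi_1=\dots=\pi_n=0$. Otherwise, for $\theta>0$ let
$$\nu(\theta)=\sum_{i\in S}\min\{1,x_i^2/\theta\}+\#\{j\notin S:2c_j^2\ge\theta\},$$
and put $\lambda=\max\{\theta:\nu(\theta)\ge K\}$ and $\pi_i=\min\{1,x_i^2/\lambda\}$ for $i\in[n]$. The maximum exists because $\nu$ is nonincreasing and left continuous, exceeds $K$ near $0$, and tends to $0$ at infinity. In both cases, draw a single uniform $U\in(0,1)$, and let $U_j$ be the fractional part of $U+\pi_1+\dots+\pi_j$.

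Designs U and P do not look at the data. In Design S only the coupling of the weights depends on the current iterate, and finding $\lambda$ requires sorting at most $2K$ numbers. None of the designs needs to know $\delta_{3K}$. The purpose of the coupling is to make the selection threshold deterministic.

**Lemma 3.1.** *Under Design S, almost surely,*
$$\{j:\sigma_j>\lambda\}\subseteq S'\subseteq\{j:\sigma_j\ge\lambda\}.\tag{4}$$

*Proof.* See Appendix A-E. ∎

## IV. Theoretical Results

### A. Convergence analysis

We first determine when recovery is possible at all. The idea is to measure progress by a combination of the missed energy and the residual, and to show that it decreases whenever the random weights happen to favour the true active indices.

**Theorem 4.1.** *Let $1\le s\le K$, $e=0$ and $\delta_{2K+s}\le\delta<1$, where*
$$s\delta^2<2K(1-\delta).\tag{5}$$
*Run Design U from any $\Lambda^0$.*

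1. *If $\delta<3/4$, every $s$-sparse $x^\star$ is recovered almost surely, and $\mathbb EN_{\rm it}\le\exp(CKs)$ with $C$ depending only on $\delta$ and $K/s$.*
2. *In general, for each support of size at most $s$, all vectors on that support outside a finite union of hyperplanes are recovered almost surely.*

*For $s=K$, condition (5) reads $\delta<\sqrt3-1$, so part 1 applies.*

*Proof.* Put $\alpha=K/s$, $\eta=(1-\delta)/(1+\delta)$ and
$$V(S)=M(S)+\frac{R(S)}{1+\delta}.$$
Since $R(S)\le\|\Phi x^\star_{S^C}\|^2\le(1+\delta)M(S)$, we have $M\le V\le2M$.

Fix $\epsilon\in(0,1]$. Call an iteration *favourable* if
$$\frac{1-\gamma_i}{\mu}\ge\frac1\epsilon\quad(i\in S\cap\Lambda),\qquad\frac{1-\gamma_i}{\mu}\le\epsilon\quad(i\in S\setminus\Lambda).$$
This holds if $\mu\in[\epsilon/4,\epsilon/2]$, $1-\gamma_i\ge1/2$ on $S\cap\Lambda$, and $1-\gamma_i\le\epsilon^2/4$ on $S\setminus\Lambda$. Given the past, an iteration is therefore favourable with probability at least $q_\epsilon=(\epsilon^2/4)^{K+1}$.

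Consider a favourable iteration. Write $M=M(S)$ and
$$I=S'\setminus S,\quad O=S\setminus S',\quad A_1=\Lambda\cap I,\quad A_2=\Lambda\setminus(S\cup I),$$
so that $M=\|x^\star_{A_1}\|^2+\|x^\star_{A_2}\|^2$. Lemma 2.1 with $W=S\cup\Lambda\cup I$ gives
$$(1-\delta^2)\|d_S\|^2\le\delta^2M-\|d_{A_1\cup A_2}\|^2-\|c_{I\setminus\Lambda}\|^2\le M.\tag{6}$$

We first bound the cost of the discarded indices. Comparing scores gives $|x_i|\le\epsilon|c_j|$ for all $i\in O\cap\Lambda$ and $j\in I$. Also, $|O|\le|I|$ and $\|c_I\|^2\le(1+\delta)R(S)\le4M$. Thus $\|x_{O\cap\Lambda}\|\le2\epsilon\sqrt M$. Moreover,
$$\|x_O\|^2+\|x_O^\star\|^2=\|d_O\|^2+2\langle x_O,x^\star_O\rangle\le\|d_S\|^2+2\|x_{O\cap\Lambda}\|\big(\|x_{O\cap\Lambda}\|+\|d_S\|\big).$$
With (6), this yields
$$(1-\delta^2)\big(\|x_O\|^2+\|x_O^\star\|^2\big)\le(1-\delta^2)\|d_S\|^2+12\epsilon M.\tag{7}$$

We next bound the correlations of the true indices that remain outside. Let $\theta=\|c_{A_2}\|_\infty$ and $h=|S'\cap\Lambda|$. Every index in $S'$ has score at least $\mu\theta$. Hence each of the $K-h$ indices $j\in S'\setminus\Lambda$ either lies in $I$ and has $|c_j|\ge\theta$, or lies in $S$ and has $\epsilon|d_j|=\epsilon|x_j|\ge\theta$. Since $\alpha|A_2|\le\alpha(s-h)\le K-h$, we obtain
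$$\alpha\|c_{A_2}\|^2\le(K-h)\theta^2\le\|c_{I\setminus\Lambda}\|^2+\epsilon^2\|d_S\|^2.\tag{8}$$

Now $M(S')-M(S)=\|x_O^\star\|^2-\|x^\star_{A_1}\|^2$, so Lemma 2.2 gives
$$V(S')-V(S)\le\|x_O\|^2+\|x_O^\star\|^2-\|x_{A_1}^\star\|^2-\frac{\|c_I\|^2}{(1+\delta)^2}.$$
Multiply by $1-\delta^2$ and apply (7), (6) and (8) in this order. With $C_\delta=12+2/(1-\delta^2)$, the result is
$$\begin{aligned}(1-\delta^2)\big(V(S')-V(S)\big)\le{}&\sum_{j\in A_1}\Big[(2\delta^2-1)(x_j^\star)^2-(c_j-x_j^\star)^2-\eta c_j^2\Big]\\&+\sum_{j\in A_2}\Big[\delta^2(x_j^\star)^2-(c_j-x_j^\star)^2-\alpha(1+\eta)c_j^2\Big]+C_\delta\epsilon M.\end{aligned}$$
For $b\ge0$ we have $(c_j-x_j^\star)^2+bc_j^2\ge\frac b{1+b}(x_j^\star)^2$. Using $b=\eta$ in the first sum and $b=\alpha(1+\eta)=2\alpha/(1+\delta)$ in the second, we arrive at
$$(1-\delta^2)\big(V(S')-V(S)\big)\le-a_1\|x^\star_{A_1}\|^2-a_2\|x^\star_{A_2}\|^2+C_\delta\epsilon M,\tag{9}$$
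where
$$a_1=\frac{(1+\delta)(3-4\delta)}2,\qquad a_2=\frac{2\alpha}{2\alpha+1+\delta}-\delta^2=\frac{(1+\delta)\big(2\alpha(1-\delta)-\delta^2\big)}{2\alpha+1+\delta}.$$
Condition (5) says exactly that $a_2>0$.

For part 1, put $a=\min\{a_1,a_2\}\in(0,1)$ and $\epsilon=a/(2C_\delta)$. By (9), a favourable iteration satisfies
$$V(S')\le V(S)-aM/2\le(1-a/4)V(S).$$
By Lemma 2.3, the nonzero values of $V$ lie in at most $s$ intervals $(\zeta_j/2,2\zeta_j]$. Since $4\ln4<6$, a sequence that contracts by $1-a/4$ has at most $\lceil6/a\rceil$ terms in each of them. Consequently, $\ell=s\lceil6/a\rceil$ consecutive favourable iterations force $M=0$. Dividing time into blocks of length $\ell$ gives $\mathbb EN_{\rm it}\le\ell q_\epsilon^{-\ell}$, which has the stated form.

For part 2, fix $\Lambda$. For each $S$ and $i\in S\cap\Lambda$, the coefficient $x_i(S)$ is a linear function of $x^\star\in\mathbb R^\Lambda$. It is not identically zero, as it equals $1$ at the $i$th unit vector. Take $x^\star$ outside the kernels of these finitely many functions. Choose $\epsilon$ so small that $C_\delta\epsilon<a_2$ and $|x_i(S)|>\epsilon\|c(S)\|_\infty$ for all such $S$ and $i$.

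A favourable iteration then discards no index of $\Lambda$. If $A_1\ne\emptyset$, it decreases $M$. If $A_1=\emptyset$ and $M>0$, it leaves $M$ unchanged and decreases $V$, by (9). Thus $(M,V)$ decreases strictly in lexicographic order. There are finitely many supports, so a sufficiently long run of favourable iterations forces $M=0$, and such a run occurs almost surely. ∎

The next theorem shows that (5) is a limit of regularized identification itself.

**Theorem 4.2.** *Let $1\le s\le K$ and $0<\delta<1$.*

1. *If $s\delta^2>2K(1-\delta)$, there are a matrix with $\delta_{2K+s}\le\delta$, an $s$-sparse $x^\star$ and a set $\Lambda^0$ such that, with $e=0$, no sequence of regularizers and step sizes recovers $x^\star$.*
2. *If $(s-1)\delta^2>2K(1-\delta)$, the same holds with $\Lambda^0=\emptyset$.*

*In particular, for $s=K$ and any $\delta>\sqrt3-1$, part 1 applies to every $K$, and part 2 to every sufficiently large $K$.*

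*Proof.* Let $r=s$ in part 1 and $r=s-1$ in part 2. Take $n=r+2K$ and partition $[n]$ into sets $H$ and $F$ with $|H|=r$ and $|F|=2K$. Apply Lemma 2.4 with
$$u=\mathbf 1_H-b\mathbf 1_F,\qquad b=\frac{r\delta}{2K}.$$
In part 1, let $x^\star=\mathbf 1_H$, and let $\Lambda^0$ be any $K$-subset of $F$. In part 2, give $\mathbf 1_H$ one further nonzero entry $x^\star_{i_0}=-(Z-r)/b$, at some $i_0\in F$.

We claim that if $S$ is a $K$-subset of $F$, or if $S=\emptyset$ in part 2, then
$$|p_j|>|p_i|\qquad\text{for all }j\in F\setminus S,\ i\in H.\tag{10}$$
The regularizer does not affect scores outside $S$, and $|F\setminus S|\ge K$. Hence (10) implies $S'\subseteq F$, whatever parameters are used. By induction no index of $H$ is ever selected, which proves the theorem.

To prove (10), suppose first that we are in part 1, or that $i_0\in S$. Then $\omega=r/(Z-Kb^2)\in(0,1)$. The entries of $p$ are $1-\omega$ on $H$ and $\omega b$ on $F\setminus S$, so (10) is equivalent to $r(1+b)>Z-Kb^2$. Since $Z-Kb^2=\frac{r(1+\delta)}{2\delta}+\frac{rb}2$, we have
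$$r(1+b)-(Z-Kb^2)=\frac r{2\delta}\Big(\frac{r\delta^2}{2K}-(1-\delta)\Big)>0.$$

Suppose now that we are in part 2, so that $K\ge2$, and that $i_0\notin S$. Then $\langle u_{S^C},x^\star\rangle=Z$ and $\omega=Z/(Z-|S|b^2)\in[1,2)$. For $i\in H$,
$$|p_i|=\omega-1=\omega|S|b^2/Z<\omega b,$$
because $Kb<r<Z$. On $F\setminus\{i_0\}$ we have $p_j=\omega b$. Finally, $(Z-r)/b>2Kb>2\omega b$, so $|p_{i_0}|>\omega b$. This establishes (10). ∎

We now show that, to pass $2-\sqrt2$, the regularizer must vary both in time and across coordinates. In particular, no step size rule, random or adaptive, can take its place.

**Theorem 4.3.** *Let $K\ge3$, $n>K$ and $2-\sqrt2<\delta<1$. Suppose that either one given regularizer is used at all iterations, or $\psi_1=\dots=\psi_n$ at each iteration. Then there are a matrix with $\delta_{3K}\le\delta$ and a $K$-sparse $x^\star$ which, with $e=0$ and $\Lambda^0=\emptyset$, is not recovered by any sequence of step sizes.*

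*Proof.* In both cases we may label the coordinates so that, at every iteration,
$$\max\{\psi_1(1),\psi_2(1)\}\le\psi_j(1)\qquad(j\ge3).$$
Apply Lemma 2.4 with $u=(1,1,-\sqrt2,\epsilon,0,\dots,0)$, where $\epsilon>0$, and put
$$\omega_0=\frac1{Z-3-\epsilon^2},\qquad\xi=\frac{Z\omega_0-2}{\epsilon},\qquad a=\frac1{\sqrt2\,\omega_0}.$$
As $\epsilon\to0$, $\omega_0$ tends to $\delta/(2-\delta)\in(\sqrt2-1,1)$. Also $Z\omega_0-2\ge3\omega_0-1$, which has a positive limit, so $\xi\to\infty$.

Let $x^\star$ equal $a(1,1,0,\xi,\dots,\xi)$ on $[K+1]$ and vanish elsewhere. Put $S_i=[K+1]\setminus\{i\}$ for $i=1,2$. Then $\omega(\emptyset)=\omega(S_1)=\omega(S_2)=a\omega_0$, so these three sets share one vector $p$, supported on $[K+1]$. For small $\epsilon$,
$$0<p_1=p_2=\frac{1-\omega_0}{\sqrt2\,\omega_0}<1=p_3\le p_j\qquad(4\le j\le K+1).$$
At each of the three sets, the positive scores are those on $[K+1]$, and exactly one of these indices is left out.

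At $\emptyset$ the scores are proportional to $p$, so $\Lambda^1\in\{S_1,S_2\}$. At $S_1$, for $3\le j\le K+1$,
$$\psi_2(p_2)<\psi_2(1)\le\psi_j(1)\le\psi_j(p_j).$$
Hence the index left out is $1$ or $2$, and the same holds at $S_2$. The support therefore stays in $\{S_1,S_2\}$, and neither set contains $\Lambda$. ∎

The matrices in our counterexamples are square only for convenience. One may replace $\Phi$ by $\mathrm{diag}(\Phi,\Phi')$, where $\Phi'$ is any wide matrix obeying the same restricted isometry bound. The new indices have score zero and are never selected.

### B. Convergence rate analysis

We now turn to Designs P and S, which make progress in expectation at every iteration. For HTP, the argument of [6] bounds $M(S')$ by twice the energy of $d$ on the symmetric difference of $S'$ and a $K$-set containing $\Lambda$. The following lemma lowers the factor $2$ to $\beta$ on the active coordinates.

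**Lemma 4.1.** *Under Design P ($\beta=4/3$) or Design S ($\beta=1$), for every $S$ with $|S|\le K$ there is a deterministic set $W\supseteq S\cup\Lambda$ with $|W|\le3K$ such that*
$$\mathbb E\big[M(S')\mid S\big]\le\beta\|d_S\|^2+2\|d_{W\setminus S}\|^2.$$

*Proof.* See Appendix A-F. ∎

**Theorem 4.4.** *Let $x^\star$ be $K$-sparse and $\delta_{3K}\le\delta$, where $\delta<\sqrt{3/7}$ for Design P and $\delta<1/\sqrt2$ for Design S. Put*
$$B=\max\Big\{2,\frac\beta{1-\delta^2}\Big\},\qquad\rho=\delta\sqrt B,\qquad\tau=\sqrt{B(1+\delta)}.$$
*Then $\rho<1$, with $\rho=\sqrt2\,\delta$ for Design S. From any $\Lambda^0$,*
$$\mathbb E\big[M(\Lambda^{k+1})\mid\Lambda^k\big]\le\Big(\rho\sqrt{M(\Lambda^k)}+\tau\|e\|\Big)^2,\tag{11}$$
*and*
$$\big(\mathbb E\|x^k-x^\star\|^2\big)^{1/2}\le\frac{\rho^k\|x^\star\|}{\sqrt{1-\delta^2}}+\Big(\frac{\tau}{(1-\rho)\sqrt{1-\delta^2}}+\frac1{\sqrt{1-\delta}}\Big)\|e\|.\tag{12}$$

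*Proof.* In both cases the hypothesis reads $\delta^2<1/(1+\beta)$. This gives $2\delta^2<1$ and $\beta\delta^2<1-\delta^2$, so $\rho<1$. For $\beta=1$ it also gives $B=2$.

By Lemma 4.1,
$$\mathbb E[M(S')\mid S]\le B\big((1-\delta^2)\|d_S\|^2+\|d_{W\setminus S}\|^2\big),$$
and (11) follows from (1). Taking expectations, applying Minkowski's inequality and iterating, we obtain
$$\big(\mathbb EM(\Lambda^k)\big)^{1/2}\le\rho^k\|x^\star\|+\frac{\tau\|e\|}{1-\rho}.\tag{13}$$
Finally, (12) follows from (2), (13) and Minkowski's inequality. ∎

For comparison, the rate proved for HTP in [6] is $\sqrt2\,\delta_{3K}/\sqrt{1-\delta_{2K}^2}$. Design S removes the denominator, which is the loss caused by the estimation stage. The next result shows that no regularizer improves the resulting one-step bound uniformly in $K$, and that $1/\sqrt2$ is the exact threshold of Design S.

**Theorem 4.5.** *Let $0<\delta<1$ and $e=0$.*

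1. *For each integer $1\le\ell\le K$ with $\ell<2\delta^2K$, there are a matrix with $\delta_{3K}\le\delta$ and a $K$-sparse $x^\star\neq0$ such that, from $\Lambda^0=\emptyset$, every regularizer and step size give $M(\Lambda^1)=\frac\ell KM(\Lambda^0)$.*
2. *If $\delta>1/\sqrt2$, then for every $K$ there are a matrix with $\delta_{3K}\le\delta$, a $K$-sparse $x^\star$ and a set $S\not\supseteq\Lambda$ which Design S never leaves.*

*Proof.* For part 1, let $n=K+\ell$ and $x^\star=\mathbf 1_{[K]}$. Let $v$ equal $-\frac12-\epsilon$ on $[\ell]$, equal $\frac12$ on the last $\ell$ indices, and vanish elsewhere. For small $\epsilon>0$ we have $\|v\|\le\delta\|x^\star\|$. Hence there is a multiple $E$ of a reflection, symmetric and of norm at most $\delta$, with $Ex^\star=v$. For $\Phi=(\mathrm{Id}+E)^{1/2}$ we get $c(\emptyset)=x^\star+v$, whose $\ell$ smallest absolute entries are those on $[\ell]$. Thus $M(\Lambda^1)=\ell$, while $M(\Lambda^0)=K$.

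For part 2, apply Lemma 2.4 with $n=K+1$, $u=(1,-1,0,\dots,0)$, $x^\star=(1,0,1,\dots,1)$ and $S=\{2,\dots,K+1\}$. Then $\omega=\delta$ and $p=(1-\delta,\delta,1,\dots,1)$. All scores on $S$ are at least $\delta$. The score of index $1$ is $\sqrt2(1-\delta^2)$, which is smaller than $\delta$. ∎

### C. Analysis of the number of iterations required for correct support recovery

As in [7] and [9], we give one estimate that involves the smallest nonzero magnitude $x^\star_{\min}$ of the unknown vector, and one that does not. Since the contraction (11) holds only in expectation, we derive the second from a concave potential.

**Theorem 4.6.** *Under the hypotheses of Theorem 4.4, for $x^\star\neq0$,*
$$\mathbb P(\Lambda\not\subseteq\Lambda^k)\le\frac1{(x^\star_{\min})^2}\Big(\rho^k\|x^\star\|+\frac{\tau\|e\|}{1-\rho}\Big)^2.$$
*If $e=0$, then $\mathbb EN_{\rm it}\le2K/(1-\rho^2)$. In particular, if $\delta_{3K}<1/\sqrt2$, Design S recovers every $K$-sparse vector in at most $2K/(1-2\delta_{3K}^2)$ expected iterations.*

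*Proof.* If $\Lambda\not\subseteq\Lambda^k$, then $M(\Lambda^k)\ge(x^\star_{\min})^2$. The first claim thus follows from (13) and Markov's inequality.

For the second, write $M_k=M(\Lambda^k)$ and, with $\zeta_j$ as in Lemma 2.3, put
$$\varphi(z)=\sum_{j=1}^{|\Lambda|}\min\{1,z/\zeta_j\},\qquad z\ge0.$$
This function is concave and nondecreasing, with values in $[0,K]$. If $M_k>0$, Lemma 2.3 supplies $j$ with $1/2<M_k/\zeta_j\le1$. The $j$th term of $\varphi$ then drops by at least $(1-\rho^2)/2$ when $M_k$ is replaced by $\rho^2M_k$, and no other term increases. By Jensen's inequality and (11),
$$\mathbb E[\varphi(M_{k+1})\mid\Lambda^k]\le\varphi(\rho^2M_k)\le\varphi(M_k)-\frac{1-\rho^2}2\,\mathbf 1\{M_k>0\}.$$
Taking expectations and summing over $k$ gives
$$\mathbb EN_{\rm it}=\sum_{k\ge0}\mathbb P(M_k>0)\le\frac{2K}{1-\rho^2}.\qquad∎$$

We do not know whether a design as simple as those of Section III needs only polynomially many iterations throughout $1/\sqrt2\le\delta_{3K}<\sqrt3-1$.

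## Appendix A: Proofs of Lemmas

### A. Proof of Lemma 2.1

For fixed $S$ and $\Lambda$, the left sides of (1) and (2) are seminorms in $(x^\star,e)\in\mathbb R^\Lambda\times\mathbb R^m$. It therefore suffices to treat $e=0$ and $x^\star=0$ separately.

If $e=0$, put $h=x^\star-x(S)$. Then $d=(\Phi^t\Phi-\mathrm{Id})h$ and $h$ is supported in $W$, so $\|d_W\|\le\delta\|h\|$. Substituting $\|h\|^2=\|d_S\|^2+M(S)$ gives
$$(1-\delta^2)\|d_S\|^2+\|d_{W\setminus S}\|^2\le\delta^2M(S).$$
This is (1), and it implies $\|h\|^2\le M(S)/(1-\delta^2)$, which is (2).

If $x^\star=0$, let $P$ be the orthogonal projection onto the span of the columns indexed by $S$. Then $d_S=x(S)$, $\Phi x(S)=Pe$ and $d_{W\setminus S}=(\Phi^t(e-Pe))_{W\setminus S}$. Therefore
$$(1-\delta)\|d_S\|^2\le\|Pe\|^2,\qquad\|d_{W\setminus S}\|^2\le(1+\delta)\|e-Pe\|^2.$$
Both (1) and (2) follow. ∎

### B. Proof of Lemma 2.2

Let $I=S'\setminus S$, $O=S\setminus S'$ and $v=c_I/(1+\delta)-x_O$. Then $x+v$ is supported in $S'$, $v$ is $2K$-sparse, and $c_O=0$. Hence
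$$R(S')\le R(S)-2\langle c,v\rangle+(1+\delta)\|v\|^2=R(S)-\frac{\|c_I\|^2}{1+\delta}+(1+\delta)\|x_O\|^2.\qquad∎$$

### C. Proof of Lemma 2.3

Let $j$ be the largest index with $\zeta_j\ge M(S)$, and set $\zeta_{|\Lambda|+1}=0$. Since $\zeta_{j+1}<M(S)$, the set $S$ misses one of the $j$ largest entries. Thus $r_j^2\le M(S)$, and $\zeta_j=r_j^2+\zeta_{j+1}<2M(S)$. ∎

### D. Proof of Lemma 2.4

The matrix $\Phi^t\Phi$ has eigenvalue $1-\delta$ on $u$ and $1+\delta$ on $u^\perp$, so $\delta_L\le\delta$. Put $h=x^\star-p_S=\omega u_S+x^\star_{S^C}$. The definition of $\omega$ gives $\langle u,h\rangle=\omega Z$, and hence
$$\Phi^t(y-\Phi p_S)=(1+\delta)(h-\omega u)=(1+\delta)p_{S^C}.$$
This vanishes on $S$, so $p_S$ solves the normal equations. ∎

### E. Proof of Lemma 3.1

If $\lambda=0$, at most $K$ scores are positive, and (4) is immediate. Let $\lambda>0$ and $\Pi_j=\pi_1+\dots+\pi_j$, with $\Pi_0=0$. Since $0\le\pi_j\le1$,
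$$\mathbf 1\{U_j<\pi_j\}=\lfloor U+\Pi_j\rfloor-\lfloor U+\Pi_{j-1}\rfloor .$$
For $i\in S$, the event $\sigma_i>\lambda$ is the event $U_i<\pi_i$, and $\pi_j=0$ outside $S$. The number of $i\in S$ with $\sigma_i>\lambda$ is therefore $\lfloor U+\Pi_n\rfloor$, which lies between $\lfloor\Pi_n\rfloor$ and $\lceil\Pi_n\rceil$.

The definition of $\lambda$ gives $\nu(\lambda+)\le K\le\nu(\lambda)$, that is,
$$\Pi_n+\#\{j\notin S:\sigma_j>\lambda\}\le K\le\Pi_n+\#\{j\notin S:\sigma_j\ge\lambda\}.$$
All terms other than $\Pi_n$ are integers, so these inequalities survive rounding $\Pi_n$ in either direction. Thus at most $K$ squared scores exceed $\lambda$, and at least $K$ are no smaller than $\lambda$. This is (4). ∎

### F. Proof of Lemma 4.1

Fix $T\supseteq\Lambda$ with $|T|=K$. The scores outside $S$ are deterministic. Let $D$ consist of the $K$ highest ranked indices outside $S$, or of all of them if there are fewer. Then $S'\subseteq S\cup D$, and we take $W=S\cup D\cup T$.

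For Design P, let $\lambda$ denote the $(K+1)$th largest squared score. Then (4) holds for both designs. Write $z=x^\star$. Since $|T\setminus S'|=|S'\setminus T|$,
$$M(S')=\sum_{j\in T}(z_j^2-\beta\lambda)\mathbf 1\{j\notin S'\}+\sum_{j\notin T}\beta\lambda\,\mathbf 1\{j\in S'\}.$$
Let $X_j$ be the term with index $j$. It vanishes outside $W$. We show that $\mathbb EX_j\le2d_j^2$ on $W\setminus S$ and $\mathbb EX_j\le\beta d_j^2$ on $S$.

*Case 1: $j\notin S$, $j\notin T$.* By (3) and (4), $X_j\le\beta\sigma_j=2c_j^2=2d_j^2$.

*Case 2: $j\notin S$, $j\in T$.* If $j\in S'$, then $X_j=0$. Otherwise $\beta\lambda\ge2c_j^2$, so
$$X_j\le z_j^2-2c_j^2=2(c_j-z_j)^2-(2c_j-z_j)^2\le2d_j^2.$$

*Case 3: $j\in S$, $j\notin T$.* Here $d_j=x_j$, and
$$\theta\,\mathbb P(\sigma_j\ge\theta)\le x_j^2\qquad\text{for every constant }\theta\ge0.\tag{14}$$
For Design S, $\lambda$ is constant, so $\mathbb EX_j\le x_j^2$.

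For Design P we use the conditioning argument of [12]. Let $\lambda_j$ be the $K$th largest of the squared scores other than $\sigma_j$. It is independent of $U_j$, and $\lambda=\lambda_j\le\sigma_j$ whenever $j\in S'$. Applying (14) conditionally on $\lambda_j$ gives $\mathbb EX_j\le\beta x_j^2$.

*Case 4: $j\in S\cap T$.* Here $d_j=x_j-z_j$. If $x_j=0$, then $X_j\le z_j^2=d_j^2$. Assume from now on that $x_j\ne0$.

Consider Design S. If $\lambda\le x_j^2$, then $j\in S'$ almost surely and $X_j=0$. If $\lambda\ge z_j^2$, then $X_j\le0$. Otherwise, by (4),
$$\mathbb EX_j\le(z_j^2-\lambda)\Big(1-\frac{x_j^2}\lambda\Big)=(z_j-x_j)^2-\frac{(\lambda-x_jz_j)^2}\lambda\le d_j^2.$$

Consider Design P. Since $\lambda\ge\sigma_j$ when $j\notin S'$, we have $X_j\le(z_j^2-\beta x_j^2/U_j)_+$. Put $r=|z_j|/(\sqrt\beta\,|x_j|)$. If $r\le1$, this bound is zero. If $r>1$,
$$\mathbb EX_j\le\beta x_j^2\int_{1/r^2}^1\Big(r^2-\frac1v\Big)dv=\beta x_j^2\,(r^2-1-2\ln r).$$
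On the other hand, $d_j^2\ge x_j^2(\sqrt\beta\,r-1)^2$. It remains to check that
$$\chi(r)=(\sqrt\beta\,r-1)^2-r^2+1+2\ln r$$
is nonnegative for $r\ge1$. We have $\chi(1)>0$, and for $\beta=4/3$,
$$\chi'(r)=\frac{2(r-\sqrt3)^2}{3r}\ge0.$$

Summing the four cases proves the lemma. ∎
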